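\documentclass[conference,12pt,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Switch Counts and Convergence Rates for State-Dependent Networks of Heterogeneous Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Lyapunov function for a state-dependent network does not by itself tell how often the network changes or how fast the agents settle. We give such estimates for the models in Etesami's sequential optimization framework. Consider Hegselmann-Krause dynamics of $n$ agents on an undirected graph, with any set of stubborn agents and with symmetric positive edge-dependent confidence bounds whose largest and smallest values have ratio $\kappa$. We prove that for scalar opinions the communication network switches at most $8n^3\kappa^2$ times. The earlier estimate, for link breaks with $\kappa=1$ and no stubborn agents, was $O(n^5)$. Some power of $\kappa$ is unavoidable: for scalar opinions and $\kappa\le 2^n$, the worst-case number of switches is $2^{\Theta(n)}$. In every dimension, the opinions converge geometrically at an explicit asymptotic rate. Finally, for nearest neighbor dynamics with uniformly random updates, initial diameter $D_0$, and self-weights bounded away from one, we reduce the bound on the expected time to reach an $\epsilon$-equilibrium from $O(n2^nD_0/\epsilon)$ to $O(n\log(nD_0/\epsilon))$.
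\end{abstract}

\section{Introduction}
In many multi-agent systems the states of the agents decide who communicates, and communication in turn moves the states. Etesami \cite{E} observed that several such systems perform block coordinate descent (BCD) on a joint function of the state and the network. He concluded that the Hegselmann-Krause (HK) model \cite{HK}, restricted to a graph and equipped with edge-dependent confidence bounds, is Lyapunov stable. For equal bounds and scalar opinions he showed that the network eventually stops switching, which gives geometric convergence. He also introduced nearest neighbor dynamics and bounded their convergence time. This paper strengthens these results and shows where the strengthening has to stop.

\subsection{Motivation}
Three questions remain once stability is known.
\begin{itemize}
\item How many times can the network change? In a team of robots each change has a cost. The time of the last change cannot be bounded in terms of $n$ \cite{BS,E}, so the number of changes is a natural measure of the transient.
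\item Does heterogeneity matter? Equal and unequal confidence bounds lead to the same kind of Lyapunov function, which might suggest that their transients are similar.
\item Does asymmetry force slow convergence? The bound in \cite{E} for asynchronous nearest neighbor dynamics is exponential in $n$.
\end{itemize}

\subsection{Literature Review and Organization}
The classical scalar HK model terminates in $O(n^3)$ steps \cite{BBCN}, and this is tight \cite{YG}. If confidence bounds belong to agents rather than edges, the network need not freeze \cite{HOW} and the opinions need not converge \cite{ET}. The models studied here lie between these cases: they converge, but in general not in finite time.

The closest qualitative results are those of Chazelle and Wang \cite{CW}. For positive symmetric edge-dependent bounds and no stubborn agents, they proved that the network freezes in every dimension. For the 0-1 model (complete graph, equal bounds, stubborn agents) they proved convergence. They obtained freezing, and with it a geometric rate, on the line and for almost all initial states in higher dimensions. They gave no bound on the number of switches. For equal bounds on a graph without stubborn agents, Bhattacharyya and Shiragur \cite{BS} bounded the number of $\eta$-nontrivial steps by $O(n^5/\eta^2)$. In the same setting, with scalar opinions, Parasnis, Franceschetti, and Touri \cite[Lemma 5]{PFT} bounded the number of steps at which a link breaks by $O(n^5)$. We know of no earlier polynomial switch bound that allows stubborn agents.

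Our analysis uses the energy of \cite{RMF}, and follows \cite{M,BS} in comparing its decrease with the energy of the active links. Charging network changes to the energy is an idea used in \cite{HMW,PFT}. The main new step in the upper bound is to examine the fastest agent whose neighborhood changes. On the line, all links that this agent gains or loses push it in the same direction.

Section \ref{sec:frame} adds a rate condition to the BCD framework. Section \ref{sec:HK} proves the upper and lower bounds for the HK model, which strengthen \cite[Theorems 2 and 3]{E}. Section \ref{sec:NN} improves the nearest neighbor bounds \cite[Theorems 4 and 5]{E}, for which we know of no later improvement. Section \ref{sec:end} lists open questions, and the appendix contains the construction behind the HK lower bound.

\subsection*{Notations}
We write $[n]=\{1,\ldots,n\}$ and assume $n\ge2$. The opinion of agent $i$ at time $t$ is $x_i(t)\in\mathbb{R}^d$, and $\x(t)$ is the profile of all opinions. The norm $\|\cdot\|$ is Euclidean. Result numbers in \cite{E,CW,PFT} refer to the arXiv versions.

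\section{A Sequential Optimization Framework with Rates}\label{sec:frame}
Let $X$ be a set of states, $\Lambda$ a finite set of networks, and $f:X\times\Lambda\to[0,\infty)$. As in \cite{E}, we consider trajectories with $\bl_t\in\arg\min_{\bl}f(\x(t),\bl)$. Put
\[
V_t=f(\x(t),\bl_t),\qquad c(\bl)=\inf_{\y\in X}f(\y,\bl),
\]
and define the \emph{drift} and the \emph{gap} by
\[
\delta_t=V_t-f(\x(t+1),\bl_t),\qquad g_t=V_t-c(\bl_t).
\]
Clearly $\delta_t\le g_t$. Lyapunov stability only needs $\delta_t\ge0$. We ask that each state update close a fixed fraction of the gap, a condition of Polyak-{\L}ojasiewicz type.

\begin{proposition}\label{prop}
Suppose that $V_0\le G$ and that $\delta_t\ge\gamma g_t$ for all $t$, where $\gamma\in(0,1)$. Then:
\begin{enumerate}
\item[(a)] $\sum_t\delta_t\le G$.
\item[(b)] If $c(\bl_t)$ takes $N$ distinct values and $0<\eta<G$, then $g_t>\eta$ for at most $N\lceil\gamma^{-1}\ln(G/\eta)\rceil$ times $t$.
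\item[(c)] $g_t\le C(1-\gamma)^t$ for some $C$ depending on the trajectory.
\end{enumerate}
\end{proposition}
\begin{proof}
Minimality of $\bl_{t+1}$ gives $V_{t+1}\le V_t-\delta_t$, which proves (a). If $t'>t$ and $c(\bl_{t'})=c(\bl_t)$, then
\begin{equation}\label{eq:return}
g_{t'}\le V_{t+1}-c(\bl_t)\le(1-\gamma)g_t.
\end{equation}
Hence the gap is at most $(1-\gamma)^jG$ at the $(j+1)$th occurrence of a value of $c$, which proves (b). By (a), $g_t\to0$. Since $V_t$ converges, so does $c(\bl_t)=V_t-g_t$. This sequence takes finitely many values, so it is eventually constant, and (c) follows from \eqref{eq:return}.
\end{proof}

Part (c) does not require the network to freeze.

\section{Hegselmann-Krause Opinion Dynamics}\label{sec:HK}
\subsection{Restricted Edge-Heterogeneous Model with Stubborn Agents}
Fix an undirected simple graph $\mathcal{G}=([n],\mathcal{E})$ with $m\ge1$ edges, a confidence bound $\epsilon_{ij}=\epsilon_{ji}>0$ on each edge, and a possibly empty set $S_0$ of stubborn agents. The network of \emph{active} edges and the neighborhoods at time $t$ are
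\[
\bl_t=\{\{i,j\}\in\mathcal{E}:\|x_i(t)-x_j(t)\|\le\epsilon_{ij}\},\qquad
N_i(t)=\{i\}\cup\{j:\{i,j\}\in\bl_t\}.
\]
Stubborn agents never move, and
\[
x_i(t+1)=\frac1{|N_i(t)|}\sum_{j\in N_i(t)}x_j(t),\qquad i\notin S_0.
\]
The restricted edge-heterogeneous model of \cite{E} is the case $S_0=\emptyset$. The 0-1 model is the case of a complete graph with all $\epsilon_{ij}=1$.

A \emph{switch} is a time $t$ with $\bl_{t+1}\ne\bl_t$, and $\sigma$ denotes the number of switches. Let $k$ be one plus the maximum degree of $\mathcal{G}$, and set
\[
\kappa=\frac{\epsilon_{\max}}{\epsilon_{\min}},\qquad
W=\sum_{\{i,j\}\in\mathcal{E}}\frac{\epsilon_{ij}^2}{\epsilon_{\min}^2},\qquad
\bar m=n+2m,\qquad \gamma=\frac1{n\bar m}.
\]
Thus $k\le n$, $W\le m\kappa^2\le n^2\kappa^2/2$, and $4\le\bar m\le n^2$.

Let $X$ consist of the profiles that agree with $\x(0)$ on $S_0$, and let $\Lambda$ consist of the subsets of $\mathcal{E}$. Up to an additive constant, the objective of \cite{E} is
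\[
f(\y,\bl)=\sum_{\{i,j\}\in\bl}\|y_i-y_j\|^2+\sum_{\{i,j\}\in\mathcal{E}\setminus\bl}\epsilon_{ij}^2.
\]
The network $\bl_t$ minimizes $f(\x(t),\cdot)$, and $V_0\le W\epsilon_{\min}^2$. Write $u_i(t)=x_i(t+1)-x_i(t)$. The identity in the next lemma is essentially the drift computation of \cite{CW,E}.

\begin{lemma}\label{lem:drift}
For every $d$, $S_0$, and $t$,
\begin{equation}\label{eq:drift}
\delta_t=2\sum_i\|u_i(t)\|^2+\sum_{\{i,j\}\in\bl_t}\|u_i(t)+u_j(t)\|^2\ \ge\ \gamma g_t.
\end{equation}
\end{lemma}
\begin{proof}
With $\bl_t$ fixed, all three expressions are sums over the $d$ coordinates. We treat one coordinate and omit $t$. Let $\cL$ be the Laplacian of $\bl_t$, let $D=\mathrm{diag}(|N_i|)$, and put $Q=2D-\cL$. We have $(\cL\x)_i=-(D\bu)_i$ off $S_0$, and $u_i=0$ on $S_0$. Therefore
\[
\delta=-2\bu^T\cL\x-\bu^T\cL\bu=\bu^TQ\bu=2\sum_iu_i^2+\sum_{\{i,j\}\in\bl_t}(u_i+u_j)^2.
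\]
The last equality holds for every vector, so $Q$ is positive definite.

Let $\y$ minimize $\y^T\cL\y$ over $X$, so that $(\cL\y)_i=0$ off $S_0$. On a component of $\bl_t$ without stubborn agents, $\y$ is an arbitrary constant, which we choose equal to the opinion of one member. Then $\z=\x-\y$ vanishes on $S_0$ and at some vertex of every component. Since $\z^T\cL\y=0$,
\[
g=\z^T\cL\z=\z^T\cL\x=-\z^TD\bu.
\]
Cauchy-Schwarz along a path to a zero of $\z$ gives $z_i^2\le ng$. Hence $\z^TQ\z\le2\z^TD\z\le2n\bar mg$. Also $\bu^T\cL\bu\le2n\|\bu\|^2\le n\delta$. Applying Cauchy-Schwarz to the forms $Q$ and $\cL$, we get
\[
2g=-\z^TQ\bu-\z^T\cL\bu\le\sqrt{2n\bar mg\delta}+\sqrt{ng\delta}\le2\sqrt{n\bar mg\delta},
\]
where the last step uses $\bar m\ge4$. Thus $g\le n\bar m\delta$.
\end{proof}

\subsection{Number of Switches and Rate of Convergence}
\begin{theorem}\label{thm:main}
The following hold for every initial profile.
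\begin{enumerate}
\item[(i)] If $d=1$, then for every $S_0$ we have $\sigma\le16kW\le8n^3\kappa^2$.
\item[(ii)] If $S_0=\emptyset$, then for every $d$ we have $\sigma\le18\bar mW\le9n^4\kappa^2$.
\item[(iii)] For every $d$ and $S_0$, the opinions converge to a limit $\x^*$, and $\|x_i(t)-x_i^*\|\le C(1-\gamma)^{t/2}$ for all $i,t$. Here $\gamma\ge n^{-3}$, and $C$ depends on the trajectory.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\epsilon=\epsilon_{\min}$. Lemma \ref{lem:drift} and Proposition \ref{prop}(a) give
\begin{equation}\label{eq:budget}
\sum_t(\delta_t+\delta_{t+1})\le2W\epsilon^2.
\end{equation}

(i) It suffices to show that every switch $t$ satisfies
\begin{equation}\label{eq:cost1}
\delta_t+\delta_{t+1}\ge\frac{\epsilon^2}{8k}.
\end{equation}
Put $u_j=u_j(t)$ and $u_j'=u_j(t+1)$. If some $|u_j|\ge\epsilon/4$, then $\delta_t\ge\epsilon^2/8$ by \eqref{eq:drift}. So assume that $|u_j|<\epsilon/4$ for all $j$.

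Call an edge \emph{changed} if it lies in exactly one of $\bl_t$ and $\bl_{t+1}$. A changed edge $\{i,j\}$ has $u_i\ne u_j$, and its length exceeds $\epsilon$ at one of the two times. The difference $x_j-x_i$ moves by less than $\epsilon/2$. It therefore has the same sign, and absolute value above $\epsilon/2$, at both times.

Among the endpoints of changed edges, choose $i$ with $|u_i|$ largest. Then $u_i\ne0$, so $i\notin S_0$. After reflecting the line we may assume $u_i>0$. For every changed edge $\{i,j\}$ we now have $u_j<u_i$, so $x_j-x_i$ decreases. If the edge is gained, its length decreases, which forces $x_j-x_i>\epsilon/2$. If it is lost, its length increases, which forces $x_j-x_i<-\epsilon/2$. Consequently,
\[
\sum_{j\in N_i(t+1)}\big(x_j(t+1)-x_i(t+1)\big)-\sum_{j\in N_i(t)}\big(x_j(t+1)-x_i(t+1)\big)>\frac\epsilon2.
\]
By the update rule, the first sum is $|N_i(t+1)|u_i'$ and the second is $\sum_{j\in N_i(t)}u_j$.

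The square of the second sum is at most $k\sum_ju_j^2\le k\delta_t/2$. For the first sum, the inequality $2b^2+(a+b)^2\ge\frac23a^2$ and \eqref{eq:drift} give
\[
\delta_{t+1}\ge2(u_i')^2+\sum_{j\in N_i(t+1)\setminus\{i\}}\big(2(u_j')^2+(u_i'+u_j')^2\big)\ge\tfrac23|N_i(t+1)|(u_i')^2.
\]
So the square of the first sum is at most $3k\delta_{t+1}/2$. Hence
\[
\frac\epsilon2<\sqrt{\frac{3k\delta_{t+1}}2}+\sqrt{\frac{k\delta_t}2}\le\sqrt{2k(\delta_t+\delta_{t+1})},
\]
which proves \eqref{eq:cost1}.

(ii) Let $b_t$ be the largest length of an active edge at time $t$, or zero if there is none. We first show that $b_t^2\le\bar m\delta_t$, adapting a projection argument used for asynchronous updates in \cite{Ber}. Suppose $b_t>0$. Choose a coordinate axis parallel to a longest active edge $\{i,j\}$, and use the notation of Lemma \ref{lem:drift} for this coordinate. As $S_0=\emptyset$, the midpoint $\y=\x+\bu/2$ satisfies $\cL\y=-Q\bu/2$. Assume $y_i\ge y_j$, and let $\z$ be the indicator of $\{l:y_l\ge y_i\}$. Every edge contributes nonnegatively to $\z^T\cL\y$, and $\z^TQ\z\le2\bar m$. Thus
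\[
y_i-y_j\le\z^T\cL\y=-\tfrac12\z^TQ\bu\le\tfrac12\sqrt{2\bar m\delta_t}.
\]
Since $|u_i-u_j|\le\sqrt{\delta_t}$, we obtain $b_t\le\frac12(\sqrt{2\bar m}+1)\sqrt{\delta_t}\le\sqrt{\bar m\delta_t}$.

No agent moves farther than $b_t$ in step $t$. A lost edge therefore implies $\epsilon<3b_t$, and a gained edge implies $\epsilon<b_{t+1}+2b_t$. Every switch thus satisfies
\begin{equation}\label{eq:cost2}
\max\{\delta_t,\delta_{t+1}\}>\frac{\epsilon^2}{9\bar m},
\end{equation}
and \eqref{eq:budget} gives the bound.

(iii) We have $2\|u_i(t)\|^2\le\delta_t\le g_t$. By Proposition \ref{prop}(c), $\|u_i(t)\|=O((1-\gamma)^{t/2})$. Summing the tail proves the claim.
\end{proof}

\begin{remark}
For $d=1$, $\kappa=1$, and bounded degree, part (i) gives $\sigma=O(n)$. This order is attained with stubborn agents. As in \cite{E}, join an agent starting at $1$ to stubborn agents at $0$ and $-1+2^{-j}$, with unit bounds. The second edge first becomes active at time $j$. Disjoint copies for $j=1,\ldots,\lfloor n/3\rfloor$ produce $\lfloor n/3\rfloor$ switches. The example also shows that $C$ in part (iii) cannot be uniform over bounded initial profiles.
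\end{remark}

\begin{corollary}\label{cor}
(a) If $d=1$, all bounds equal $1$, and $0<\eta<1$, then for every $S_0$ there are $O(n^6\log(n/\eta))$ steps in which some agent moves more than $\eta$.

(b) If $d=1$ or $S_0=\emptyset$, then $\sigma\le2^{m+1}\lceil n^3\ln(16n^2W)\rceil$.
\end{corollary}
\begin{proof}
Apply Proposition \ref{prop}(b) with $G=W\epsilon_{\min}^2$. In (a), each such step has $g_t>\eta^2$, and $N\le\sigma+1\le8n^3+1$. In (b), \eqref{eq:cost1} or \eqref{eq:cost2} gives $\max\{g_t,g_{t+1}\}>\epsilon_{\min}^2/(16n^2)$ at each switch, and $N\le2^m$.
\end{proof}

\subsection{The Cost of Edge Heterogeneity}
For fixed $n$, Corollary \ref{cor}(b) is logarithmic in $\kappa$. This order is attained by five agents, so no bound in terms of $n$ alone exists.

\smallskip\noindent{\bf Example 1:} Let agents $1,2,3,4$ form a cycle with bounds $\kappa$, and join agent $5$ to agents $1$ and $4$ with bounds $1$. For $4<y\le\kappa/2$, two steps give
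\[
(0,y,-y,0,0)\to(y/4,0,0,-y/4,0)\to(0,y/12,-y/12,0,0).
\]
Agent $5$ loses its edges and then regains them. Starting from $y=\kappa/2$ yields $\Omega(\log\kappa)$ switches as $\kappa\to\infty$.

\smallskip
One might now hope for a bound polynomial in $n$ and $\log\kappa$. To rule this out, we use an auxiliary model in which step lengths can be tuned.

\begin{definition}
A \emph{damped system} has scalar opinions, a graph, confidence bounds, and neighborhoods as above. In addition, agent $i$ has a weight $w_i(y)\ge0$ at each position $y$. The update is
\begin{equation}\label{eq:damped}
x_i(t+1)=x_i(t)+\frac{F_i(t)}{|N_i(t)|+w_i(x_i(t))},\qquad F_i(t)=\sum_{j\in N_i(t)}\big(x_j(t)-x_i(t)\big).
\end{equation}
We call $F_i(t)$ the \emph{force} on agent $i$.
\end{definition}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that, for every integer $K\ge1$, some scalar restricted edge-heterogeneous HK system without stubborn agents has $n\le CK$, $\kappa\le C^K$, and $\sigma\ge2^K$. Consequently, the largest number of switches among scalar systems with at most $n$ agents and $\kappa\le2^n$ is $2^{\Theta(n)}$.
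\end{theorem}
\begin{proof}
Take the damped system, the horizon $T$, and the finite set $\Omega$ of rational weights from Lemma \ref{lem:counter} in the appendix. Let $J$ be a common denominator of $\Omega$. Replace each agent $i$ by a clique of $J$ copies at $x_i(0)$, with bounds $1/2$. Replace each edge $\{i,j\}$ by all edges between the copies of $i$ and of $j$, with bounds $\epsilon_{ij}$. For each position $y$ that $i$ visits up to time $T$, place $Jw_i(y)$ further agents at $y$, joined only to the copies of $i$, with bounds $1/2$.

Up to time $T$, the copies follow the damped trajectory and the added agents stay in place. Indeed, suppose this holds at time $t<T$. Distinct positions of $i$ are at least $1$ apart, so an added agent sees only agents at its own position and does not move. A copy of $i$ sees $J(|N_i(t)|+w_i(x_i(t)))$ agents, whose offsets from it sum to $JF_i(t)$. Its HK update is therefore \eqref{eq:damped}.

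The new system has at least $2^K$ switches, at most $(4K+2)J(1+9\max\Omega)$ agents, and $\kappa\le780\cdot10^{9K}$. For the last assertion, take $K=\lfloor n/C\rfloor$ and use Theorem \ref{thm:main}(i) for the upper bound.
\end{proof}

\section{Nearest Neighbor Opinion Dynamics}\label{sec:NN}
Let $r(i)\ne i$ be the agent closest to $i$, with ties resolved in favor of the smallest index. When agent $i$ updates, it moves to $\mu_ix_i+(1-\mu_i)x_{r(i)}$, where $\mu_i\in(0,1)$. Write
\[
h_i=\|x_i-x_{r(i)}\|,\qquad a_i=1-\mu_i,\qquad\alpha=1-\mu_{\max},\qquad H_0=\max_ih_i(0).
\]
Note that $H_0$ is at most the initial diameter $D_0$. Following \cite{E}, a profile is an \emph{$\epsilon$-equilibrium} if $\max_ih_i\le\epsilon$, and $t_\epsilon$ is the first time one is reached. We assume $0<\epsilon<H_0$, since otherwise $t_\epsilon=0$. Primes denote values after one step. Both proofs below use the BCD inequality $h_i'\le\|x_i'-x_{r(i)}'\|$, in which $r$ is evaluated before the step.

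\subsection{Asynchronous Nearest Neighbor Dynamics}
At each step one agent, chosen uniformly and independently, updates. The bound of \cite{E} is $\E[t_\epsilon]\le n2^nD_0/(\alpha\epsilon)$. We control a stronger quantity. Let $R_t$ be the total distance traveled by all agents from time $t$ on, and put $T_\epsilon=\min\{t:R_t\le\epsilon\}$.

\begin{theorem}\label{thm:async}
In every dimension, the opinions converge almost surely to a profile with all $h_i=0$, and
\[
\E[t_\epsilon]\le\E[T_\epsilon]\le\frac{16n}{\alpha^2}\Big(\frac{22}\alpha\ln\frac{16n}\alpha+\ln\frac{H_0}\epsilon\Big).
\]
For fixed $\alpha$ and $n\ge4$, the worst case of both expectations is $\Theta(n\log(nH_0/\epsilon))$.
\end{theorem}
\begin{proof}
Put $s_i=\sqrt{h_i}$. Condition on the current profile, fix $i$, and let $j=r(i)$, so that $s_j\le s_i$. If $i$ is selected, then
\[
s_i'\le\sqrt{1-a_i}\,s_i\le(1-a_i/2-a_i^2/8)s_i.
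\]
If $j$ is selected, then $s_i'\le\sqrt{h_i+a_jh_j}\le s_i+a_js_j/2$. Otherwise $s_i'\le s_i$. Hence
\begin{equation}\label{eq:root}
n\,\E[s_i'-s_i]\le-\Big(\frac{a_i}2+\frac{a_i^2}8\Big)s_i+\frac{a_j}2s_j.
\end{equation}

Set $B=16n/\alpha$, $w_i=B^{-9/a_i}$, and $\Psi=\sum_iw_is_i$. If $a_j\le a_i+a_i^2/8$, the right side of \eqref{eq:root} is at most $-a_i^2s_i/16$. Otherwise
\[
\frac1{a_i}-\frac1{a_j}>\frac1{8+a_i}>\frac19,
\]
so $w_i\le w_j/B\le w_ja_j/(16n)$. In both cases,
\[
nw_i\,\E[s_i'-s_i]\le-\frac{w_ia_i^2s_i}{16}+\frac{w_ja_j^2s_j}{32n}.
\]
Each $j$ equals $r(i)$ for at most $n$ agents $i$. Summing over $i$ gives $\E[\Psi']\le(1-\beta)\Psi$, where $\beta=\alpha^2/(32n)$. Since $B^{-9/\alpha}\le w_i\le1$,
\begin{equation}\label{eq:decay}
\frac1n\sum_i\E[s_i(t)]\le B^{9/\alpha}\sqrt{H_0}\,(1-\beta)^t.
\end{equation}

The left side bounds the expected square root of the length of step $t$. By subadditivity of the square root,
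\[
\E\big[\sqrt{R_t}\big]\le\beta^{-1}B^{9/\alpha}\sqrt{H_0}\,(1-\beta)^t.
\]
Thus $R_0<\infty$ almost surely, and the opinions converge. Each $h_i$ is continuous in the profile, so it vanishes at the limit by \eqref{eq:decay} and Fatou's lemma. Every agent therefore shares its limit with another agent. This gives $h_i(t)\le R_t$, and hence $t_\epsilon\le T_\epsilon$.

By Markov's inequality, $\Pr(T_\epsilon>t)\le A(1-\beta)^t$ with $A=\beta^{-1}B^{9/\alpha}\sqrt{H_0/\epsilon}$. Bounding the first $\lceil\beta^{-1}\ln A\rceil$ probabilities by one and summing the rest, we get
\begin{equation}\label{eq:tail}
\E[T_\epsilon]\le\beta^{-1}(\ln A+2).
\end{equation}
As $e^2/\beta\le B^2$, we have $\ln A+2\le\frac{11}\alpha\ln B+\frac12\ln(H_0/\epsilon)$. This proves the upper bound.

For the lower bound, let all $\mu_i=1-\alpha$. Place $\nu\ge n/5$ pairs far apart on a line, each of length $H_0$. If $n$ is odd, put the remaining three agents at one distant point. The pairs never interact. Each is selected with probability $2/n$ per step, and then shrinks by the factor $1-\alpha$. The time needed for one pair to shrink to $\epsilon$, and the coupon collector time for all pairs to be selected, give
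\[
\E[t_\epsilon]\ge\frac n2\max\Big\{\frac{\ln(H_0/\epsilon)}{-\ln(1-\alpha)},\ \sum_{l=1}^\nu\frac1l\Big\}.
\]
For fixed $\alpha$, this is of order $n\log(nH_0/\epsilon)$.
\end{proof}

\subsection{Synchronous Nearest Neighbor Dynamics}
Now all agents update at every step. The bound in \cite{E} assumes equal $\mu_i$ and has leading term $2nD_0/\epsilon$. We remove that assumption and make the dependence on $\epsilon$ logarithmic. The proof uses the sorted potential from the asynchronous analysis of \cite{E}, with faster decaying weights.

\begin{theorem}\label{thm:sync}
In every dimension and for all $\mu_i\in(0,1)$, the synchronous dynamics with smallest-index tie-breaking converge, and
\[
t_\epsilon\le\Big\lceil\frac2{\alpha\mu_{\min}}\Big(n\ln\frac3{\mu_{\min}}+\ln\frac{H_0}\epsilon\Big)\Big\rceil.
\]
If all $\mu_i=2/3$ and $n\ge4$, the worst case of $t_\epsilon$ is $\Theta(n+\log(H_0/\epsilon))$.
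\end{theorem}
\begin{proof}
Call $i$ \emph{mutual} if $r(r(i))=i$. The map $r$ has no cycle of length at least three. Indeed, $h_{r(i)}\le h_i$ would make $h$ constant on such a cycle. The tie rule would then give $r(r(i))<i$ for all its members, including the smallest.

Rank the agents by increasing $h_i$, breaking ties by the number of applications of $r$ needed to reach a mutual agent. The rank $\pi$ satisfies $\pi(r(i))<\pi(i)$ for every nonmutual $i$. Let $\theta=\mu_{\min}/3$ and $\Phi=\sum_i\theta^{\pi(i)}h_i$. By the rearrangement inequality, the sorted ranking minimizes this sum. Hence $\Phi'\le\sum_i\theta^{\pi(i)}h_i'$.

Agent $i$ moves a distance $v_i=a_ih_i$. If $i$ is not mutual, then $h_i'\le h_i-v_i+v_{r(i)}$. If it is mutual, then
\[
h_i'\le|1-a_i-a_{r(i)}|h_i\le\max\{1-a_i,a_i\}h_i\le h_i-\mu_{\min}v_i.
\]
A term $+v_j$ occurs only for agents ranked after $j$. Therefore
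\[
\Phi'\le\Phi-\Big(\mu_{\min}-\frac\theta{1-\theta}\Big)\sum_j\theta^{\pi(j)}v_j\le\Big(1-\frac{\alpha\mu_{\min}}2\Big)\Phi.
\]
Since $\Phi(0)\le H_0$ and $\max_ih_i\le\theta^{-n}\Phi$, the upper bound follows. The step lengths are summable, so the opinions converge.

For the lower bound, take $\mu_i=2/3$ and $x_i(0)=iH_0$ on a line. An agent moves at most a third of either adjacent gap, so the strict order is preserved. By induction and the tie rule, $x_i(t)=(i-t/3)H_0$ for $i\ge t+1$. Hence $h_n(t)=H_0$ for $t\le n-2$, and $t_\epsilon\ge n-1$. The distant pairs of the previous proof shrink by a factor of three per step, which gives $t_\epsilon\ge\log_3(H_0/\epsilon)$.
\end{proof}

\begin{remark}
The same potential complements Theorem \ref{thm:async} when $\alpha$ is small. If only $j$ moves, then $h_j$ drops by at least $v_j$. Only agents ranked after $j$ can have their $h_i$ increase, each by at most $v_j$. With $\theta=1/3$ this gives $\E[\Phi']\le(1-\frac\alpha{2n})\Phi$. As in \eqref{eq:tail}, the asynchronous dynamics therefore also satisfy $\E[t_\epsilon]\le\frac{2n}\alpha(n\ln3+\ln(H_0/\epsilon)+2)$.
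\end{remark}

\section{Conclusions and Further Discussions}\label{sec:end}
On the line, restricted HK dynamics with equal confidence bounds switch $O(n^3)$ times, even with stubborn agents. Unequal symmetric bounds preserve geometric convergence but allow exponentially many switches. Random nearest neighbor dynamics with fixed $\alpha$ need only logarithmically many updates per agent in expectation. Several questions are not settled here.

1) We do not know whether the order $n^3$ is attained for $\kappa=1$. The best exponent of $\kappa$ in a bound polynomial in $n$ is positive and at most two, but we have not determined it.

2) With stubborn agents in dimension $d\ge2$, Theorem \ref{thm:main} gives geometric convergence and makes no claim about the number of switches.

3) We have not optimized the dependence on $\alpha$ in Theorem \ref{thm:async}.

\section{Appendix I}
The construction is a chain of gadgets of growing size, each of which restarts the one below it twice. This recursive pattern comes from Vattani's lower bound for $k$-means \cite{V}.

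\begin{lemma}\label{lem:counter}
There is a finite set $\Omega$ of nonnegative rationals with the following property. For every $K\ge1$ there are a time $T$ and a damped system with $4K+2$ agents, weights in $\Omega$, and bounds in $[1,390\cdot10^{9K}]$, which switches at least $2^K$ times before $T$. Up to time $T$, each agent visits at most nine positions, any two of which are at least $1$ apart.
\end{lemma}
\begin{proof}
We prescribe a trajectory, determine its active edges, and then choose weights for which it obeys \eqref{eq:damped}.

\smallskip\noindent{\bf Step 1: Agents and edges.}
Let $\rho=10^9$. There are levels $\ell=0,\ldots,K$, and quantities on level $\ell$ are measured in the \emph{local unit} $\rho^\ell$. Level $0$ has two agents $\bar p,\bar q$. Every other level has four agents $p,q,\bar p,\bar q$. Within a level, the edges $\{p,q\}$ and $\{\bar p,\bar q\}$ have bound $390$ and the edge $\{p,\bar p\}$ has bound $5$, whenever these agents exist.

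When discussing a level $\ell<K$, we write $P,\bar P$ for the agents $p,\bar p$ of level $\ell+1$. Both are joined to every agent of level $\ell$. In the unit of level $\ell$, the bound is $10\rho-200$ on $\{P,\bar p\}$, $10\rho+200$ on $\{\bar P,\bar q\}$, and $8\rho$ on the other edges between the two levels. There are no further edges.

\smallskip\noindent{\bf Step 2: The trajectory.}
A level $\ell\ge1$ performs two kinds of \emph{firing}. Their positions are listed by \emph{age}, the number of steps since the firing began:
\[
\begin{array}{c|rrrrr|rrrrr}
&\multicolumn{5}{c|}{\text{first firing}}&\multicolumn{5}{c}{\text{second firing}}\\
\text{age}&0&1&2&3&4&0&1&2&3&4\\\hline
p&10&6&-6&-20&-200&-200&-200&-200&-200&-200\\
q&-382&-382&-381&-380&-200&-200&-200&-200&-200&-200\\
\bar p&-11&-11&-11&-10&-10&-10&-6&6&20&200\\
\bar q&382&382&382&382&382&382&382&381&380&200
\end{array}
\]
The leftmost configuration is called \emph{full} and the rightmost \emph{empty}. Before each firing, the level waits in the configuration of age $0$. Level $0$ is full at $(\bar p,\bar q)=(195,205)$. From there, each of its agents moves one unit per step toward the other. After five steps the level is empty at $(200,200)$.

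At time $0$, level $0$ is empty and all others are full. Whenever a level $\ell<K$ is empty, level $\ell+1$ begins a firing, alternately a first and a second one. This firing \emph{refills} level $\ell$, which is empty at age $0$ and full at age $3$.

For a first firing, the positions of level $\ell$ at ages $1$ and $2$ are defined by applying \eqref{eq:damped} twice with weight $10^6$. We use the edges within the level that meet their bounds, together with $\{P,\bar p\}$ at age $0$ and all edges from $P$ to the level at age $1$. At age $0$, only $\bar p$ has a nonzero force, namely $10\rho-200$. At age $1$, every force is within $10^5$ of $6\rho$. Neighborhoods have size at most four. So, up to an error below $1$ per step, $\bar p$ moves by $10^4$ and then every agent moves by $6000$. At age $2$, all positions lie in $[5000,2\cdot10^4]$.

For a second firing we use $\bar P,\bar q$ in place of $P,\bar p$. The moves are then in the negative direction, and the positions at age $2$ lie in $[-2\cdot10^4,-5000]$. The positions visited by each agent are now listed. They are rational, at most nine in number, at least one local unit apart, and at most $2\cdot10^4$ in absolute value.

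By induction on $\ell$, level $\ell$ is empty at the times $e_\ell+8j2^\ell$, $j\ge0$, where $e_\ell=8(2^\ell-1)+4\ell$. Successive firings of a level begin at least eight steps apart. A second firing and the subsequent refill of that level take $4+3=7$ steps, so the schedule is consistent. We stop at $T=e_K$.

\smallskip\noindent{\bf Step 3: Active edges.}
Consider levels $\ell$ and $\ell+1$. In its own unit, each of $P,\bar P$ has absolute value $6$, $10$, or at least $11$. At absolute value $6$, all its edges to level $\ell$ are active. At absolute value at least $11$, none is. Two cases remain.
\begin{itemize}
\item $P$ is at $10$ from the time its level is full until age $0$ of the first firing. Of its edges to level $\ell$, only $\{P,\bar p\}$ can then be active, and it is active exactly when $\bar p\ge200$.
\item $\bar P$ is at $-10$ from age $3$ of the first firing until age $0$ of the second. Of its edges to level $\ell$, only $\{\bar P,\bar q\}$ can then be active, and it is active exactly when $\bar q\le200$.
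\end{itemize}
At the last instant of either period, level $\ell$ is empty and $\bar p=\bar q=200$. Earlier in the period it is neither empty nor being refilled, so $\bar p<200<\bar q$.

Thus the two levels interact only at ages $0,1,2$ of a firing of level $\ell+1$. At age $0$, the single active edge between them is the one named above. At ages $1$ and $2$, the active edges between them are all those from $P$ in a first firing, and all those from $\bar P$ in a second. While a level $\ell\ge1$ is empty or being refilled, its positions have absolute value at least $200$, so it has no active edge to level $\ell-1$. These are the edges assumed in Step 2.

Within a level $\ell\ge1$, the table shows that $\{p,q\}$ is active unless $p=10$, and that $\{\bar p,\bar q\}$ is active unless $\bar p\in\{-11,-10\}$. Among the tabulated configurations, $\{p,\bar p\}$ is active only at age $2$ of a first firing.

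\smallskip\noindent{\bf Step 4: Weights.}
By Step 3, every agent that is prescribed to stay in place has zero force. A prescribed displacement $v\ne0$ is produced by the weight $F/v-|N|$. This is a nonnegative rational whenever $v$ has the sign of $F$ and $|v|\le|F|/|N|$.

Seen from a firing level, the agents of the level below lie within $2\cdot10^{-5}$ of the origin. The nonzero moves of a first firing are therefore as follows:
\[
\begin{array}{c|c|c|c|r}
\text{age}&\text{agent}&F&|N|&v\\\hline
0&p&<-9&2&-4\\
1&p&<-388&\le6&-12\\
1&q&388&2&1\\
2&p&<-350&\le7&-14\\
2&q&375&2&1\\
2&\bar p&5&2&1\\
3&p&-360&2&-180\\
3&q&360&2&180
\end{array}
\]
All of them meet the condition. For a second firing, delete the row of $\bar p$, replace $p,q$ by $\bar p,\bar q$, and reflect the line. The unit moves on level $0$ have the sign of $F$, with $|F|\ge2$ and $|N|=2$.

In a refill, give weight $10^6$ to the positions at ages $0$ and $1$, as in Step 2. At age $2$, the force is within $10^5$ of $-6\rho$ for a first firing and of $6\rho$ for a second. The move to the full position has the same sign and length below $3\cdot10^4$, while $|N|\le4$. So the condition holds again.

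These assignments do not conflict. The empty positions receive the same weight in both kinds of refill. An agent leaves each of its other positions with the same force, neighborhood size, and displacement every time. Unassigned weights are set to zero. By induction on time, the prescribed trajectory obeys \eqref{eq:damped}.

In local units, the computation of a weight depends on the level only through whether $\ell=0$, $\ell=1$, or $\ell\ge2$. Hence the weights lie in a finite set $\Omega$ independent of $K$. Finally, level $1$ begins a firing at each of the times $0,8,\ldots,8(2^K-1)<T$. Each of these $2^K$ times is a switch, because $\{p,q\}$ or $\{\bar p,\bar q\}$ becomes active at age $1$.
\end{proof}

\end{document}
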